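# Well-posed observers for differential-algebraic systems with Lipschitz or monotone nonlinearities from a gain-free matrix inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rectangular differential-algebraic systems of arbitrary index whose continuous nonlinearity has a Lipschitz part and a generalized monotone part. One strict linear matrix inequality on a subspace computed from the plant yields an exponentially convergent asymptotic observer. The inequality contains no gains and is implied by the hypotheses of each of the three theorems of Berger and Lanza. For globally defined nonlinearities, the observer is equivalent to a forward complete ordinary differential equation driven by the measurements and finitely many of their derivatives. For purely Lipschitz classes which satisfy the inequality, we determine the least number of derivatives with which every member can be estimated. For such classes the inequality is also necessary for well-posed constant-gain estimation of two nonlinearly coupled copies of the plant.

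**Keywords:** Differential-algebraic system · Observer · Well-posedness · Wong sequence · Linear matrix inequality

## 1 Introduction

Models of circuits and constrained mechanisms are often differential-algebraic equations (DAEs). An observer for such a model is in general a DAE as well. Convergence of its solutions is then only part of the design problem: the observer should also have solutions when it is initialized wrongly and fed with inexact measurements.

Observers for nonlinear DAEs have been obtained from linear matrix inequalities (LMIs) for Lipschitz nonlinearities [3, 13], monotone nonlinearities [10] and incremental quadratic constraints [15, 17]. For linear DAEs, Berger and Reis [5, 6] characterized the existence of observers, and of observers given by ordinary differential equations (ODEs). They build on the design with innovations of Valcher and Willems [19].

The closest work is that of Berger and Lanza [4], who treat rectangular systems with both kinds of nonlinearities. Their matrix inequality is posed on a Wong limit which depends on the unknown gains. They obtain a state estimator under either a definiteness condition (Theorem 4.1) or four conditions on the index and the algebraic loop (Theorem 4.3). An asymptotic observer requires four further conditions (Theorem 5.1). They leave open a systematic design procedure and the relaxation of the condition which couples the two nonlinearities.

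We settle both questions and strengthen the conclusion.

- A strict gain-free LMI yields an asymptotic observer with an exponential error bound that is robust to measurement errors, including their derivatives up to the order used. If the nonlinearity is globally defined, the observer is well-posed (Theorem 4.1). No rank, regularity or index condition is imposed. In general the innovations must enter the nonlinearity (Example 6.1).
- For a suitable derivative order, this LMI is solvable exactly when the matrix inequality of [4], with its semidefiniteness condition, is solvable for some gains. All the additional conditions above can be dropped (Theorem 4.3).
- For purely Lipschitz classes satisfying the LMI, a subspace test gives the least number of derivatives needed, even if arbitrary continuous nonlinear estimators are admitted (Theorem 5.1). For Lipschitz classes the LMI is also necessary for well-posed constant-gain estimation of two coupled copies (Theorem 5.2).

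We do not prove such necessity results for monotone nonlinearities.

Section 2 collects definitions and tools, and Section 3 introduces the observer candidate and the LMI. Sections 4 and 5 contain the sufficient and the necessary conditions. Examples, a comparison and the design procedure follow in Sections 6–8.

### 1.1 Nomenclature

| Symbol | Meaning |
|---|---|
| $A^{-1}\mathcal S$ | preimage of $\mathcal S$ under $A$ |
| $M<_{\mathcal V}0$ | $w^\top Mw<0$ for all $w\in\mathcal V\setminus\{0\}$ |
| $w=(w_e,w_\phi)$ | splitting of $w\in\mathbb R^n\times\mathbb R^q$, also written $(e,\phi)$ |
| $\Phi$, $\mathcal O$ | $\{0\}\times\mathbb R^q\subseteq\mathbb R^{n+q}$ and $\{0\}\times\mathbb R^p\subseteq\mathbb R^{l+p}$ |
| $c,\alpha$ | positive constants which may change from line to line |

## 2 Preliminaries

We study systems

$$
\tfrac{d}{dt}Ex=Ax+Bf(x,u,y),\qquad y=Cx+h(u), \tag{1}
$$

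with $E,A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times q}$ and $C\in\mathbb R^{p\times n}$. The maps $f:\mathcal X\times\mathcal U\times\mathcal Y\to\mathbb R^q$ and $h:\mathcal U\to\mathbb R^p$ are continuous, and $\mathcal X\subseteq\mathbb R^n$, $\mathcal U\subseteq\mathbb R^m$, $\mathcal Y\subseteq\mathbb R^p$ are open and nonempty. A *solution* is a continuous triple $(x,u,y)$ on an interval, with $x\in C^1$, which satisfies (1).

**Definition 2.1** (see [4]). A DAE driven by $(u,y)$ with output $z$ is an *acceptor* if, for each solution of (1), it has a $C^1$ solution on the same interval. An acceptor is a *state estimator* if $z(t)-x(t)\to0$ for all such pairs of solutions on intervals $[t_0,\infty)$. A state estimator is an *asymptotic observer* if, on any interval, $Ez(t_0)=Ex(t_0)$ for one $t_0$ implies $z=x$ on the whole interval.

The first *Wong sequence* of a pencil $s\mathsf E-\mathsf A$ starts with the whole space and continues by $\mathcal T^{i+1}=\mathsf A^{-1}(\mathsf E\mathcal T^i)$, see [7]. It decreases to the *Wong limit*, the largest subspace $\mathcal T$ with $\mathsf A\mathcal T\subseteq\mathsf E\mathcal T$. By induction, every function $w$ with $\mathsf Ew$ differentiable and $\frac d{dt}\mathsf Ew=\mathsf Aw$ takes its values in the Wong limit.

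If $N$ is nilpotent, then $\frac d{dt}Na=a+g$ has the unique distributional solution

$$
a=-\sum_{i\ge0}N^ig^{(i)}. \tag{2}
$$

We also use the following classical results.

- **Invariance of domain** [11, Thm. 2B.3]. A continuous injection from an open subset of $\mathbb R^r$ into $\mathbb R^r$ is open. Consequently, there is no continuous injection from a nonempty open subset of $\mathbb R^r$ into a space of smaller dimension.
- **Projection lemma** [8]. If a quadratic form $Q$ is negative definite on $\ker U$ and on $\ker V$, then $Q(w)+2(Uw)^\top ZVw$ is negative definite for some matrix $Z$.
- **Bounded real lemma** [8]. Let $A_1$ be Hurwitz and $\|C_1(sI-A_1)^{-1}B_1+D_1\|_{H^\infty}<1$. Then there is $P_1>0$ with $2\zeta^\top P_1(A_1\zeta+B_1\phi)+\|C_1\zeta+D_1\phi\|^2-\|\phi\|^2<0$ for all $(\zeta,\phi)\ne0$.
- **Weierstraß form**, see [7]. A square pencil with nonzero determinant is equivalent to $\operatorname{diag}(sI-A_1,sN-I)$ with $N$ nilpotent.

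## 3 System class, observer candidate and matrix inequalities

A symmetric matrix $M\in\mathbb R^{(n+q)\times(n+q)}$, with quadratic form $\sigma(w)=w^\top Mw$, is called a *multiplier* for $f$ if, for all arguments,

$$
\sigma\big(z-x,\ f(z,u,y)-f(x,u,y)\big)\ge0,\qquad\text{and}\qquad \sigma\le0\ \text{ on }\Phi. \tag{3}
$$

The first condition is an incremental quadratic constraint in the sense of [1].

The class of [4] consists of the maps $f=(f_L(x,u,y),f_M(Jx,u,y))$ whose increments $\phi_L,\phi_M$ between two points with difference $e$ satisfy

$$
\|\phi_L\|\le\|Fe\|,\qquad (Je)^\top\Theta\phi_M\ge\tfrac\mu2\|Je\|^2 .
$$

Here $F,J,\Theta$ are given matrices and $\mu\in\mathbb R$. This class has the multipliers

$$
\sigma_{\delta,\tau}(e,\phi)=\delta\big(\|Fe\|^2-\|\phi_L\|^2\big)+\tau\big(2(Je)^\top\Theta\phi_M-\mu\|Je\|^2\big),\qquad\delta,\tau\ge0. \tag{4}
$$

Our observer candidate, with innovations $d\in\mathbb R^k$, is

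$$
\begin{aligned}
\tfrac d{dt}Ez&=Az+Bf(z+L_3d,u,y)+L_1d,\\
0&=Cz-y+h(u)+L_2d .
\end{aligned} \tag{5}
$$

For $L_3=0$ this is the candidate of [4]. Injection into the argument of the nonlinearity goes back to Arcak and Kokotović [2]. Since $(z,d)=(x,0)$ solves (5), the candidate is an acceptor.

As $f$ and $u$ are only continuous, an existence theorem needs a larger class than $C^1$. A *weak solution* of (5) consists of a continuous $z$ and a distribution $d$ such that $L_3d$ is continuous, $z+L_3d$ has values in $\mathcal X$, and (5) holds distributionally in the interior of the interval. The error bounds of Theorem 4.1 hold for all weak solutions, and hence for all $C^1$ solutions.

For $j\in\mathbb N_0$ write $\bar y=y-h(u)$ and $\omega=(u,y,\bar y,\dots,\bar y^{(j)})$.

**Definition 3.1.** The candidate (5) is *well-posed with $j$ derivatives* if there is a finite-dimensional system

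$$
\dot\xi=G(\xi,\omega),\qquad z=H(\xi,\omega), \tag{6}
$$

with continuous $G,H$, such that for every continuous $(u,y):[t_0,\infty)\to\mathcal U\times\mathcal Y$ with $\bar y\in C^j$:

1. for every $\xi(t_0)$ there is exactly one maximal forward solution of (6), and it is global;
2. the resulting outputs are exactly the $z$-components of the weak solutions of (5) on $[t_0,\infty)$.

The data in this definition need not come from the plant. For $j=0$, (6) is an ODE realization without any differentiation.

Put

$$
\mathcal E=\begin{bmatrix}E&0\\0&0\end{bmatrix},\quad
\mathcal A=\begin{bmatrix}A&B\\C&0\end{bmatrix}\in\mathbb R^{(l+p)\times(n+q)},\qquad
\mathcal B=\begin{bmatrix}B\\0\end{bmatrix}.
$$

Let $(\mathcal T^i)$ be the Wong sequence of $s[E,0]-[A,B]$, and let $\mathcal V_{-1}$ be its limit. Define

$$
\mathcal V_j=\mathcal A^{-1}(\mathcal E\mathcal V_{j-1}),\qquad \mathcal N_j=\mathcal V_j\cap\ker\mathcal E,\qquad j\ge0. \tag{7}
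$$

Since $\mathcal V_0=\mathcal V_{-1}\cap\ker[C,0]$, these spaces decrease. They all contain the Wong limit $\mathcal V^*$ of $s\mathcal E-\mathcal A$. The dimension of $\mathcal E\mathcal V_j$ can drop at most $\operatorname{rk}E$ times, so $\mathcal V_j=\mathcal V^*$ for $j\ge\operatorname{rk}E$.

For a positive definite $X\in\mathbb R^{l\times l}$ let

$$
Q_X(e,\phi)=2(Ee)^\top X(Ae+B\phi)+\sigma(e,\phi).
$$

We consider a strict and a weak inequality:

$$
Q_X(w)<0\quad\text{for all }w\in\mathcal V_j\setminus\{0\}, \tag{$\mathrm S_j$}
$$

$$
\exists\,\varepsilon>0:\quad Q_X(w)\le-\varepsilon\|w_e\|^2\quad\text{for all }w\in\mathcal V_j. \tag{$\mathrm W_j$}
$$

Both are LMIs in $(X,M,\varepsilon)$ on a fixed subspace, and $(\mathrm S_j)$ implies $(\mathrm W_j)$. We write $(\mathrm S_*)$ for the strict inequality on $\mathcal V^*$.

Three lemmas prepare the construction of the gains. The first isolates the variables which are obtained by differentiation.

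**Lemma 3.2.** For each $j\ge0$ there is $R\in\mathbb R^{(n+q)\times(l+p)}$ such that $R\mathcal A$ is a projector onto $\operatorname{im}R$ with kernel $\mathcal V_j$, the matrix $R\mathcal E$ is nilpotent, and

$$
R\mathcal E\mathcal V_j=\{0\},\qquad (R\mathcal E)^{j+1}R\,\mathcal O=\{0\}.
$$

*Proof.* Choose $i^*$ with $\mathcal T^{i^*}=\mathcal V_{-1}$. Denote by $\mathcal F_0\supseteq\dots\supseteq\mathcal F_N$ the chain

$$
\mathbb R^{l+p},\quad \mathcal E\mathcal T^0+\mathcal O,\ \dots,\ \mathcal E\mathcal T^{i^*}+\mathcal O,\quad \mathcal E\mathcal V_{-1},\ \dots,\ \mathcal E\mathcal V_{j-1}.
$$

The preimages $\mathcal G_i=\mathcal A^{-1}\mathcal F_i$ are $\mathcal T^0,\dots,\mathcal T^{i^*},\mathcal V_{-1},\mathcal V_0,\dots,\mathcal V_j$. Thus $\mathcal E\mathcal G_i\subseteq\mathcal F_{i+1}$ for $i<N$.

Choose complements $\mathcal G_i=\mathcal W_i\oplus\mathcal G_{i+1}$. If $w\in\mathcal W_i$ and $\mathcal Aw\in\mathcal F_{i+1}$, then $w=0$. Hence $\mathcal A$ is injective on $\mathcal W_i$, and we may write $\mathcal F_i=\mathcal A\mathcal W_i\oplus\mathcal C_i\oplus\mathcal F_{i+1}$. Let $R$ invert $\mathcal A:\mathcal W_i\to\mathcal A\mathcal W_i$ for each $i$, and let it vanish on all $\mathcal C_i$ and on $\mathcal F_N$.

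Then $R\mathcal A$ is the identity on $\bigoplus\mathcal W_i=\operatorname{im}R$ and vanishes on $\mathcal G_N=\mathcal V_j$. Moreover $R\mathcal F_i\subseteq\mathcal G_i$, so $R\mathcal E\mathcal G_i\subseteq\mathcal G_{i+1}$ and $R\mathcal E\mathcal G_{N-1}=\{0\}$. The remaining assertions follow because $\mathcal V_j\subseteq\mathcal G_{N-1}$ and $\mathcal O\subseteq\mathcal F_{N-j-1}$. ∎

Call $w$ *neutral* if $\sigma(w)=0$. Call a subspace $\mathcal H$ *admissible* if $\sigma\le0$ on $\mathcal H$ and all neutral vectors of $\mathcal H$ lie in $\Phi$. By the Cauchy–Schwarz inequality for semidefinite forms, these vectors form a subspace $\mathcal H^\circ$ which is $M$-orthogonal to both $\mathcal H$ and $\Phi$.

The next lemma solves the algebraic loop. It is in the spirit of Minty's theorem [14]; see [9] for related questions on Lur'e systems with feedthrough.

**Lemma 3.3.** An admissible subspace $\mathcal H$ has dimension at most $q$. Suppose that $\dim\mathcal H=q$ and $\mathcal X=\mathbb R^n$. Then for each $b\in\mathbb R^{n+q}$ and each $(u,y)$ there is exactly one $\nu\in\mathcal H$ with $b+\nu\in\operatorname{graph}f(\cdot,u,y)$, and $\nu$ depends continuously on $(b,u,y)$.

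*Proof.* Let $b_e\in\mathcal X$ and define, on a neighbourhood of $0$ in $\mathcal H$,

$$
\Psi(\nu)=b_\phi+\nu_\phi-f(b_e+\nu_e,u,y).
$$

If $\Psi(\nu)=\Psi(\nu')$, then $\sigma(\nu-\nu')\ge0$ by (3). Admissibility gives $\nu_e=\nu_e'$, and then $\nu_\phi=\nu_\phi'$. So $\Psi$ is injective, and invariance of domain gives $\dim\mathcal H\le q$.

Now let $\dim\mathcal H=q$ and $\mathcal X=\mathbb R^n$. Then $\Psi$ is defined and injective on all of $\mathcal H$, and its image is open. Fix a complement of $\mathcal H^\circ$ in $\mathcal H$; the form $\sigma$ is negative definite on it. Split $\nu=\nu^\circ+\nu^1$ accordingly and put $\psi=(0,\Psi(\nu)-\Psi(0))\in\Phi$. The vector $\nu-\psi$ is a difference of two points of the graph, so

$$
0\le\sigma(\nu-\psi)\le\sigma(\nu^1)-2(\nu^1)^\top M\psi\le-\alpha\|\nu^1\|^2+c\|\nu^1\|\|\psi\| .
$$

Thus a bound on $\Psi(\nu)$ bounds $\nu_e=\nu^1_e$, and by continuity of $f$ it bounds $\nu_\phi$. Therefore $\Psi$ is proper. Its image is then closed as well as open, so $\Psi$ is bijective.

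Finally, $(\nu,b,u,y)\mapsto(\Psi(\nu),b,u,y)$ is a continuous bijection between open sets of equal dimension. It is a homeomorphism by invariance of domain, which gives the continuous dependence. ∎

The algebraic loop of the plant may be overdetermined. The last lemma supplies the missing unknowns, which will become innovations.

**Lemma 3.4.** Let $\mathcal N$ be admissible. Call $\mathcal D$ a *completion* of $\mathcal N$ if $\mathcal D$ is $M$-orthogonal to $\mathcal N$, the sum $\mathcal N\oplus\mathcal D$ is direct, and this sum is admissible of dimension $q$.

(a) There is a completion $\mathcal D\subseteq\Phi$.

(b) If $M<_{\mathcal N}0$, there is a completion with

$$
\sigma(v)\le-\alpha\|Mv\|^2\qquad(v\in\mathcal D). \tag{8}
$$

If also $M<_\Phi0$, the completion in (a) has this property.

*Proof.* (a) Let $\mathcal N'=(M\mathcal N)^\perp$ and $\Phi_1=\Phi\cap\mathcal N'$. Since $\mathcal N^\circ$ is $M$-orthogonal to $\Phi$,

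$$
\dim\Phi_1\ge q-\dim\mathcal N+\dim\mathcal N^\circ .
$$

Also $\Phi_1\cap\mathcal N=\mathcal N^\circ$, so $\dim(\mathcal N+\Phi_1)\ge q$. For $w\in\mathcal N$ and $v\in\Phi_1$ we have $\sigma(w+v)=\sigma(w)+\sigma(v)$. Hence $\mathcal N+\Phi_1$ is admissible, and its dimension is $q$ by Lemma 3.3. Any complement of $\mathcal N^\circ$ in $\Phi_1$ is a completion.

(b) Now $\mathbb R^{n+q}=\mathcal N\oplus\mathcal N'$ and $\dim\Phi_1=q-\dim\mathcal N$. Let $P$ be the Euclidean orthogonal projector onto $\mathcal N'$. Choose $\epsilon>0$ with $\epsilon\|M\|<1$ and set

$$
\mathcal D=(I-\epsilon PM)\Phi_1\subseteq\mathcal N' .
$$

This space has the dimension of $\Phi_1$. For $v\in\Phi_1$,

$$
\sigma(v-\epsilon PMv)=\sigma(v)-2\epsilon\|PMv\|^2+\epsilon^2\sigma(PMv)\le-\epsilon\|PMv\|^2 .
$$

If the left side vanishes, then $PMv=0$. In that case $Mv$ is orthogonal to both $\mathcal N'$ and $\mathcal N$, so $Mv=0$. Thus $\sigma\le0$ on $\mathcal D$, and the neutral vectors of $\mathcal D$ lie in $\Phi\cap\ker M$. This proves admissibility of $\mathcal N\oplus\mathcal D$ and (8). The last assertion holds because $\sigma$ is then negative definite on $\Phi_1$. ∎

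## 4 Sufficient conditions for well-posed observers

In the main result, $e=z-x$ denotes the error between a solution of (1) and a weak solution of (5), and $t\ge t_0$ are times in their common interval.

**Theorem 4.1.** Consider (1) with a multiplier $M$. Let $j\in\mathbb N_0$ and let $X>0$ satisfy $(\mathrm W_j)$. Then $k:=l+p-n\ge0$, and there are gains $L_1,L_2,L_3$ and constants $c,\beta>0$, depending only on $E,A,B,C,M,X,j$, with the following properties.

(i) If $\mathcal X=\mathbb R^n$, then (5) is well-posed with $j$ derivatives, and (6) has dimension $\dim\mathcal E\mathcal V_j$.

(ii) If (5) is driven by the data of the plant, then

$$
\|Ee(t)\|\le c\exp(-\beta(t-t_0))\|Ee(t_0)\|,\qquad \int_{t_0}^t\|e\|^2\le c\|Ee(t_0)\|^2 .
$$

If $\mathcal N_j\subseteq\Phi$, then also $\|e\|\le c\|Ee\|$, so (5) is a state estimator.

These two properties can be achieved with $L_3=0$. If $X$ satisfies $(\mathrm S_j)$, the gains can be chosen so that, in addition:

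(iii) The system (5) is an asymptotic observer.

(iv) Let (5) be driven by continuous data $(\hat u,\hat y)$ for which $\chi=\hat y-h(\hat u)-Cx$ is $C^j$. Put

$$
\rho=\sum_{i=0}^j\|\chi^{(i)}\|+\|f(x,\hat u,\hat y)-f(x,u,y)\| .
$$

Then

$$
\|e(t)\|\le c\exp(-\beta(t-t_0))\|Ee(t_0)\|+c\max_{[t_0,t]}\rho . \tag{9}
$$

Under $(\mathrm S_j)$, all four properties can be achieved with $L_3=0$ if $M<_\Phi0$.

*Proof.* *Step 1: the gains.* Write $\mathcal V=\mathcal V_j$, $\mathcal N=\mathcal N_j$ and $\mathcal S=\mathcal E\mathcal V$. Equip $\mathbb R^{l+p}$ with the inner product $\langle\cdot,\cdot\rangle_X$ given by $\operatorname{diag}(X,I_p)$. Let $\Pi$ be the corresponding orthogonal projector onto $\mathcal S$, and note that $\Pi\mathcal O=\{0\}$. Fix a linear right inverse $\mathcal E^-:\mathcal S\to\mathcal V$ of $\mathcal E$, and take $R$ from Lemma 3.2.

On $\mathcal N$ we have $Q_X=\sigma$. Thus $\mathcal N$ is admissible under $(\mathrm W_j)$, and $M<_{\mathcal N}0$ under $(\mathrm S_j)$. Let $\mathcal D$ be a completion of $\mathcal N$. For (iii) and (iv) we require it to satisfy (8).

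For $v\in\mathcal D$, the functional $w\mapsto w^\top Mv$ on $\mathcal V$ vanishes on $\mathcal N$. Hence there is a unique linear map $K:\mathcal D\to\mathcal S$ with

$$
\langle\mathcal Ew,Kv\rangle_X=-w^\top Mv\qquad(w\in\mathcal V). \tag{10}
$$

It satisfies $\|Kv\|\le c\|Mv\|$. The choice (10) cancels the cross term of $\sigma(w+v)$:

$$
2\langle\mathcal Ew,\Pi\mathcal Aw+Kv\rangle_X+\sigma(w+v)=Q_X(w)+\sigma(v)\qquad(w\in\mathcal V,\ v\in\mathcal D). \tag{11}
$$

Let $\mathcal L=\ker R\cap\ker\Pi$. Since $\mathcal S\subseteq\ker R$, we have $\ker R=\mathcal S\oplus\mathcal L$. Therefore

$$
\dim\mathcal L=(l+p)-(n+q-\dim\mathcal V)-(\dim\mathcal V-\dim\mathcal N)=l+p-n-\dim\mathcal D .
$$

So $k\ge0$, and we identify $\mathbb R^k$ with $\mathcal L\times\mathcal D$. For $d=(d_0,v)$ define

$$
\begin{bmatrix}L_1\\L_2\end{bmatrix}d=d_0+Kv-\mathcal Bv_\phi,\qquad L_3d=v_e. \tag{12}
$$

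If $\mathcal D\subseteq\Phi$, then $L_3=0$. The two assertions about $L_3$ thus follow from Lemma 3.4.

*Step 2: reduction of the candidate.* Put $w=(z,\ f(z+v_e,u,y)-v_\phi)$ and $g=(0,-\bar y)$, so that $g$ has values in $\mathcal O$. Then (5) is equivalent to

$$
\tfrac d{dt}\mathcal Ew=\mathcal Aw+g+Kv+d_0,\qquad w+v\in\operatorname{graph}f(\cdot,u,y). \tag{13}
$$

Set $a=R\mathcal Aw$ and $\xi=\Pi\mathcal Ew$. Since $w-a\in\mathcal V$, we have $R\mathcal Ew=R\mathcal Ea$ and

$$
w=a+\mathcal E^-(\xi-\Pi\mathcal Ea)+\nu,\qquad\nu\in\mathcal N. \tag{14}
$$

Conversely, for any $(a,\xi,\nu)\in\operatorname{im}R\times\mathcal S\times\mathcal N$, the vector (14) satisfies $R\mathcal Aw=a$ and $\Pi\mathcal Ew=\xi$.

The differential equation in (13) holds for some distribution $d_0$ with values in $\mathcal L$ exactly when its images under $R$ and $\Pi$ hold. These are

$$
\tfrac d{dt}R\mathcal Ea=a+Rg,\qquad \dot\xi=\Pi\mathcal Aw+Kv. \tag{15}
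$$

We record a regularity property of weak solutions. The map $v\mapsto(v_e,R\mathcal Av)$ is injective on $\mathcal D$, because its kernel lies in $\mathcal D\cap\Phi\cap\mathcal V\subseteq\mathcal D\cap\mathcal N=\{0\}$. For a weak solution, $v_e$ and $w+v$ are continuous, and $R\mathcal Av=R\mathcal A(w+v)-a$. Hence, whenever $a$ is continuous, so are $v$ and $w$, and $\xi$ is $C^1$.

*Step 3: proof of (i).* Let $\bar y\in C^j$. By (2) and Lemma 3.2, the first equation of (15) is equivalent to

$$
a=-\sum_{i=0}^j(R\mathcal E)^iRg^{(i)} .
$$

Thus $a$ is a linear function of $\omega$ with values in $\operatorname{im}R$. Apply Lemma 3.3 with $\mathcal H=\mathcal N\oplus\mathcal D$ and $b=a+\mathcal E^-(\xi-\Pi\mathcal Ea)$. The graph condition in (13) then determines $\nu$ and $v$ uniquely, as continuous functions of $(\xi,\omega)$. By Step 2, the candidate is equivalent to (6) on $\mathcal S$, with

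$$
G=\Pi\mathcal Aw+Kv,\qquad H=w_e .
$$

Take $\xi,\xi'\in\mathcal S$ and a common $\omega$. Then $w-w'\in\mathcal V$ and $\mathcal E(w-w')=\xi-\xi'$. Also $\sigma(w-w'+v-v')\ge0$ by (3). Now (11) gives

$$
2\langle\xi-\xi',G(\xi,\omega)-G(\xi',\omega)\rangle_X\le Q_X(w-w')+\sigma(v-v')\le0 .
$$

Local solutions exist by Peano's theorem, and this inequality makes them unique in forward time. With $\xi'=0$ it yields $\frac d{dt}\|\xi\|_X^2\le2\|\xi\|_X\|G(0,\omega)\|_X$, which excludes finite escape times.

*Step 4: error dynamics and proof of (ii).* The plant trajectory $w^x=(x,f(x,u,y))$ satisfies (13) with $v=0$ and $d_0=0$. Let $w,v$ belong to a weak solution for data $(\hat u,\hat y)$ as in (iv). Write

$$
w-w^x=\tilde a+\tilde w,\qquad \tilde a=R\mathcal A(w-w^x),\quad\tilde w\in\mathcal V,\qquad \tilde\xi=\Pi\mathcal E(w-w^x).
$$

By (15) and (2), $\tilde a$ is a linear function of $\chi,\dots,\chi^{(j)}$. It is therefore continuous, with $\|\tilde a\|\le c\rho$, and the regularity property of Step 2 applies. We have

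$$
\tilde\xi=\mathcal E\tilde w+\Pi\mathcal E\tilde a,\qquad \tfrac d{dt}\tilde\xi=\Pi\mathcal A\tilde w+Kv+\Pi\mathcal A\tilde a. \tag{16}
$$

For exact data, $\tilde a=0$, $\tilde w_e=e$, $\tilde\xi=(Ee,0)$ and $\sigma(\tilde w+v)\ge0$. Then (11) and $(\mathrm W_j)$ give

$$
\tfrac d{dt}\|\tilde\xi\|_X^2\le-\varepsilon\|e\|^2\le-2\beta\|\tilde\xi\|_X^2
$$

for some $\beta>0$. This proves both estimates in (ii). If $\mathcal N\subseteq\Phi$, then $w_e$ is a linear function of $\mathcal Ew$ on $\mathcal V$, whence $\|e\|\le c\|Ee\|$.

*Step 5: proof of (iv) and (iii).* Assume $(\mathrm S_j)$ and (8), and put $\theta=\|\tilde w\|+\|Mv\|$. Let

$$
b=\tilde a+\big(0,\ f(x,u,y)-f(x,\hat u,\hat y)\big).
$$

Then $\|b\|\le c\rho$, and $\tilde w+v+b$ is a difference of two points of the graph of $f(\cdot,\hat u,\hat y)$. Expanding $\sigma(\tilde w+v+b)\ge0$ gives

$$
\sigma(\tilde w+v)\ge-c\rho(\theta+\rho). \tag{17}
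$$

From (16), (11), (17) and $\|Kv\|\le c\theta$ we obtain

$$
\tfrac d{dt}\|\tilde\xi\|_X^2\le Q_X(\tilde w)+\sigma(v)+c\rho(\theta+\rho)\le-\alpha\theta^2+c\rho(\theta+\rho).
$$

Since $\|\tilde\xi\|\le c(\theta+\rho)$, Young's inequality yields, after decreasing $\beta$ if necessary,

$$
\tfrac d{dt}\|\tilde\xi\|_X^2\le-2\beta\|\tilde\xi\|_X^2+c\rho^2. \tag{18}
$$

It remains to bound the algebraic variables. Write $\tilde w=\mathcal E^-\mathcal E\tilde w+\tilde\nu$ with $\tilde\nu\in\mathcal N$. As $\tilde\nu^\top Mv=0$,

$$
\sigma(\tilde w+v)\le\sigma(\tilde\nu)+\sigma(v)+c\|\mathcal E\tilde w\|\theta\le-\alpha\theta^2+c\|\mathcal E\tilde w\|\theta .
$$

The second inequality uses $M<_{\mathcal N}0$, (8) and $\theta\le\|\tilde\nu\|+\|Mv\|+c\|\mathcal E\tilde w\|$. Combining it with (17) and (16) gives

$$
\theta\le c(\|\mathcal E\tilde w\|+\rho)\le c(\|\tilde\xi\|+\rho). \tag{19}
$$

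We have $\|e\|\le\theta+c\rho$ and $\|\tilde\xi(t_0)\|\le c\|Ee(t_0)\|$. Hence (18), (19) and Gronwall's lemma prove (9).

For exact data $\rho=0$, so (5) is a state estimator. In this case (16) and (19) also give $\|\frac d{dt}\tilde\xi\|\le c\|\tilde\xi\|$ and $\|e\|\le c\|\tilde\xi\|$. If $Ee$ vanishes at one time, then $\tilde\xi$, and with it $e$, vanishes at all earlier and later times. This proves (iii). ∎

**Remark 4.2.**

1. The constants in (9) do not depend on $f$. In particular, $f_M$ may grow arbitrarily fast and need not be locally Lipschitz.
2. If $\mathcal D\subseteq\Phi$, then $\left[\begin{smallmatrix}L_1\\L_2\end{smallmatrix}\right]$ has full column rank. Indeed, applying $R$ to $d_0+Kv-\mathcal Av=0$ gives $v\in\mathcal D\cap\mathcal N$, so $v=0$ and $d_0=0$.
3. The weak inequality admits designs of circle criterion type. For $\dot x=-x-f_M(x)$ with $f_M$ nondecreasing, $C=0$ and $\sigma=2e\phi$, we have $Q_1=-2e^2$ and $\mathcal N_0=\Phi$. Thus $(\mathrm W_0)$ holds, whereas $(\mathrm S_*)$ fails for all multipliers (4).

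We next relate $(\mathrm S_*)$ to the hypotheses of [4]. For gains $L_1,L_2$ with any number $k$ of columns, put

$$
\mathcal E_L=\begin{bmatrix}E&0\\0&0\end{bmatrix},\quad \mathcal A_L=\begin{bmatrix}A&L_1\\C&L_2\end{bmatrix}\in\mathbb R^{(l+p)\times(n+k)},
$$

and let $\mathcal V_L^*$ be the Wong limit of $s[\mathcal E_L,0]-[\mathcal A_L,\mathcal B]$. Each of Theorems 4.1, 4.3 and 5.1 of [4] assumes at least the following. There are $\delta>0$ and $\mathcal P$ with $\mathcal E_L^\top\mathcal P=\mathcal P^\top\mathcal E_L$ such that, for all nonzero $(\eta,\phi)\in\mathcal V_L^*$ with $\eta=(e,d)$,

$$
\eta^\top\mathcal E_L^\top\mathcal P\eta\ge0,\qquad 2\eta^\top\mathcal P^\top(\mathcal A_L\eta+\mathcal B\phi)+\sigma_{\delta,1}(e,\phi)<0. \tag{20}
$$

**Theorem 4.3.** Let $f$ belong to the class of [4].

(a) If (20) holds, then (5) with these $L_1,L_2$ and $L_3=0$ is an asymptotic observer with exponentially decaying error.

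(b) Condition (20) holds for some $k,L_1,L_2,\mathcal P,\delta$ if, and only if, $(\mathrm S_*)$ holds for some $X>0$ and some multiplier (4).

*Proof.* Assume (20). The symmetric matrix $\mathcal P^\top\mathcal E_L$ vanishes on $\ker\mathcal E_L$. Hence $\eta^\top\mathcal P^\top\mathcal E_L\eta'=(Ee)^\top X_0Ee'$ for a symmetric $X_0$. This matrix is positive semidefinite on $\mathcal S_L=\{Ee:(e,d,\phi)\in\mathcal V_L^*\}$.

For $(\eta,\phi)\in\mathcal V_L^*$ we have $\mathcal A_L\eta+\mathcal B\phi=\mathcal E_L\eta'$ with $Ee'\in\mathcal S_L$. The second inequality of (20) therefore reads

$$
2(Ee)^\top X_0(Ae+L_1d+B\phi)+\sigma_{\delta,1}(e,\phi)<0\quad\text{on }\mathcal V_L^*\setminus\{0\}. \tag{21}
$$

It is strict and involves only the restriction of $X_0$ to $\mathcal S_L$. We may thus replace $X_0$ by a positive definite $X$. By maximality of the Wong limit, $(e,0,\phi)\in\mathcal V_L^*$ whenever $(e,\phi)\in\mathcal V^*$. So (21) implies $(\mathrm S_*)$.

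By (21), $Ee\neq0$ at every nonzero point of the closed cone $\mathcal V_L^*\cap\{\sigma_{\delta,1}\ge0\}$. Compactness of the unit sphere gives $\|(e,d,\phi)\|\le c\|Ee\|$ on this cone. Every error trajectory, with $\phi$ the increment of $f$, lies in the cone. Hence (21) makes $(Ee)^\top XEe$, and then $e$, decay exponentially. Also $\|\frac d{dt}Ee\|\le c\|Ee\|$, so $Ee(t_0)=0$ forces $e=0$ on the whole interval. This proves (a).

Conversely, let $(\mathrm S_*)$ hold. By strictness we may assume $\delta,\tau>0$, and by scaling $\tau=1$. Then (20) holds with $k=0$ and $\mathcal P=\left[\begin{smallmatrix}XE\\0\end{smallmatrix}\right]$. ∎

The choice $k=0$ merely copies the plant equations and can be unsolvable for perturbed data. Theorem 4.1 removes this defect under the same hypothesis when $\mathcal X=\mathbb R^n$.

## 5 Necessary conditions for Lipschitz nonlinearities

Fix $E,A,B,C,F$ and put $\sigma(e,\phi)=\|Fe\|^2-\|\phi\|^2$. Let $\Sigma$ be the class of all systems (1) with these matrices, any $m$, and globally defined continuous $f,h$ such that

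$$
\|f(z,u,y)-f(x,u,y)\|\le\|F(z-x)\| .
$$

To obtain a lower bound, we admit estimators of any structure. An *estimator with $j$ derivatives* is a finite-dimensional system

$$
\dot\xi=G(t,\xi,\omega),\qquad \xi(0)=\xi^0,\qquad z=H(t,\xi,\omega),
$$

with globally defined continuous $G,H$ and the following property. For each solution of (1) on $[0,\infty)$ with $\bar y\in C^j$, every maximal solution $\xi$ is global and satisfies $z(t)-x(t)\to0$. The estimator may depend on $f$ and $h$. No rate or robustness is required.

**Theorem 5.1.** Suppose that $(\mathrm S_*)$ has a solution $X>0$. For $j\in\mathbb N_0$ the following are equivalent.

(a) $\|Fe\|<\|\phi\|$ for all nonzero $(e,\phi)\in\mathcal N_j$.

(b) $(\mathrm S_j)$ has a positive definite solution.

(c) There are gains with $L_3=0$ for which (i)–(iv) of Theorem 4.1 hold for every system in $\Sigma$.

(d) Every system in $\Sigma$ has an estimator with $j$ derivatives.

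*Proof.* (a)⇒(b). The inequality $(\mathrm S_i)$ is solvable for large $i$. It suffices to pass from a solution $X$ of $(\mathrm S_{i+1})$ to a solution of $(\mathrm S_i)$, for $i\ge j$.

Choose $\Gamma$ with $\ker\Gamma=[E,0]\mathcal V_i$. On $\mathcal V_i$, the maps $w\mapsto\Gamma[A,B]w$ and $w\mapsto Ew_e$ have the kernels $\mathcal V_{i+1}$ and $\mathcal N_i\subseteq\mathcal N_j$. The form $Q_X$ is negative definite on both. By the projection lemma there is $Z$ with

$$
Q_X(w)+2(Ew_e)^\top Z\Gamma[A,B]w<0\quad\text{on }\mathcal V_i\setminus\{0\}.
$$

Since $\Gamma Ew_e=0$ on $\mathcal V_i$, the left side equals $Q_{X'}(w)$ for

$$
X'=X+Z\Gamma+\Gamma^\top Z^\top+\kappa\Gamma^\top\Gamma
$$

and any $\kappa$. On $\ker\Gamma$ the quadratic form of $X'$ is that of $X$. Hence $X'>0$ for large $\kappa$.

(b)⇒(c) is Theorem 4.1, since $M<_\Phi0$. For (c)⇒(d), use (6) with any initial value.

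(d)⇒(a). Suppose that $w_0=(e_0,\phi_0)\in\mathcal N_j\setminus\{0\}$ satisfies $\|\phi_0\|\le\|Fe_0\|$. Then $e_0\ne0$, and $\phi_0=\Delta Fe_0$ for some matrix with $\|\Delta\|\le1$. Consider the linear member of $\Sigma$ given by

$$
f(x,u,y)=\Delta Fx+u,\qquad h=0. \tag{22}
$$

We first construct solutions whose state moves quickly while the data remain small. By (7) there are $w_i=(e_i,\phi_i)\in\mathcal V_{j-i}$, $1\le i\le j+1$, with $\mathcal Aw_{i-1}=\mathcal Ew_i$. Choose a linear map $\Lambda:\mathcal V_{-1}\to\mathcal V_{-1}$ with $[A,B]w=[E,0]\Lambda w$, and continue by $w_{i+1}=\Lambda w_i$ for $i>j$. The $w_i$ grow at most geometrically, and

$$
Ee_0=0,\qquad Ae_i+B\phi_i=Ee_{i+1}\ \ (i\ge0),\qquad Ce_i=0\ \ (i\le j).
$$

For $0<\epsilon<1$ take a smooth $\psi_0:\mathbb R\to[0,1]$ which vanishes for $t\le0$ and has $\psi_0(\epsilon)=1$. Let $\psi_{i+1}(t)=\int_0^t\psi_i$, so that $|\psi_i(t)|\le|t|^i/i!$. The series

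$$
x_\epsilon=\sum_{i\ge0}e_i\psi_i,\qquad u_\epsilon=\sum_{i\ge1}(\phi_i-\Delta Fe_i)\psi_i,\qquad y_\epsilon=\sum_{i>j}Ce_i\psi_i
$$

converge locally uniformly with all derivatives. Termwise differentiation shows that they solve (1), (22). They vanish for $t\le0$. On $[0,\epsilon]$ the functions $u_\epsilon,y_\epsilon,\dots,y_\epsilon^{(j)}$ are $O(\epsilon)$, whereas $x_\epsilon(\epsilon)=e_0+O(\epsilon)$.

Assume that an estimator with $j$ derivatives exists. Starting from the zero solution of the plant, we proceed by induction over $N=0,1,\dots$. Suppose that a smooth plant solution on $[0,\infty)$ and a corresponding $\xi$ on $[0,N]$ have been chosen. Add $(x_\epsilon,u_\epsilon,y_\epsilon)(\cdot-N)$ to the plant solution. This changes nothing on $[0,N]$, and we extend $\xi$ to a global solution for the new data.

As $\epsilon\to0$, the oscillation of $\omega$ on $[N,N+\epsilon]$ tends to zero. Local boundedness of $G$ gives $\xi(N+\epsilon)\to\xi(N)$, and continuity of $H$ gives $z(N+\epsilon)-z(N)\to0$. But $x(N+\epsilon)-x(N)\to e_0$. So for small $\epsilon$ the error has norm at least $\|e_0\|/3$ at time $N$ or at time $N+\epsilon$. Fix such an $\epsilon$ and retain $\xi$ on $[0,N+1]$.

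The resulting sum of plant solutions is locally finite, hence a smooth solution. Its estimation error does not tend to zero, a contradiction. ∎

The hypothesis $(\mathrm S_*)$ is itself necessary if constant gains are to work for two coupled copies. Let $\Sigma_2$ be the class defined as above by the matrices $I_2\otimes E,\dots,I_2\otimes F$. Its nonlinearities may couple the two copies. The proof adapts the known link between complex perturbations and quadratic stability [12].

**Theorem 5.2.** For $j\in\mathbb N_0$ the following are equivalent.

(a) $(\mathrm S_j)$ has a positive definite solution.

(b) There is $\left[\begin{smallmatrix}L_1\\L_2\end{smallmatrix}\right]$ of full column rank $k=l+p-n$ such that, for every system in $\Sigma_2$, the candidate with gains $I_2\otimes L_1$, $I_2\otimes L_2$ and $L_3=0$ is a state estimator and is well-posed with $j$ derivatives.

*Proof.* (a)⇒(b). The matrix $I_2\otimes X$ solves the doubled inequality. In the proof of Theorem 4.1, take $\mathcal D\subseteq\Phi$ and double every chosen subspace and map. Full column rank follows from Remark 4.2.

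(b)⇒(a). Identify the two copies with real and imaginary parts. Then $\Sigma_2$ contains (22) for every complex $\Delta$ with $\|\Delta\|\le1$. Consider the square pencil

$$
P_\Delta(s)=s\mathcal E_L-\mathcal A_L-\mathcal B\Delta[F,0].
$$

Suppose that $P_\Delta(\lambda)(z^0,d^0)=0$ with $\operatorname{Re}\lambda\ge0$. Then $\exp(\lambda t)(z^0,d^0)$ solves the candidate for zero data. The estimator property gives $z^0=0$, and full column rank gives $d^0=0$. Thus $P_\Delta(\lambda)$ is invertible in the closed right half-plane.

Next, $W_\Delta=[I_n,0]P_\Delta^{-1}\mathcal B$ is proper. To see this, suppose that its polynomial part is $\sum_{i\le r}D_is^i$ with $r\ge1$ and $D_r\neq0$. For $y=0$ and any continuous $u$, well-posedness provides a weak solution. By the Weierstraß form, $z-\sum D_iu^{(i)}$ is $C^1$. As $z$ is continuous, integrating $r$ times shows that $D_ru\in C^1$. This cannot hold for all continuous $u$.

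The resolvent identity gives

$$
(I-\Delta FW_0)(I+\Delta FW_\Delta)=I .
$$

Hence $I-\Delta FW_0(\lambda)$ is invertible for all complex contractions $\Delta$ and all $\lambda$ in the closed right half-plane, including $\infty$. The singular value decomposition gives $\|FW_0(\lambda)\|<1$ at each such point. By compactness, $\|FW_0\|_{H^\infty}<1$.

By the real Weierstraß form of $P_0$ and properness of $W_0$, all smooth solutions $\eta=(e,d)$ of $\frac d{dt}\mathcal E_L\eta=\mathcal A_L\eta+\mathcal B\phi$ satisfy

$$
\zeta=ZEe,\qquad\dot\zeta=A_1\zeta+B_1\phi,\qquad e=C_1\zeta+D\phi
$$

with fixed real matrices and $A_1$ Hurwitz. Let $P_1$ be given by the bounded real lemma for $(A_1,B_1,FC_1,FD)$.

Choose a linear $\Lambda:\mathcal V^*\to\mathcal V^*$ with $\mathcal Aw=\mathcal E\Lambda w$. For $w=(e,\phi)\in\mathcal V^*\setminus\{0\}$, the function $\exp(t\Lambda)w$ is such a smooth solution, with $d=0$. At $t=0$ we have $\dot\zeta=Z(Ae+B\phi)$ and $(\zeta,\phi)\ne0$. The bounded real inequality therefore states that $Q_X(w)<0$ for $X=Z^\top P_1Z$. Adding a small positive multiple of $I$ to $X$ gives a positive definite solution of $(\mathrm S_*)$.

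Finally, let $\Delta$ be real. Every weak error trajectory for (22) solves the homogeneous DAE with pencil $P_\Delta$, so it tends to zero. Restricting (6) to real data and taking the real part of its output gives an estimator with $j$ derivatives for (22). Only these systems were used to prove (d)⇒(a) in Theorem 5.1. Condition (a) of that theorem therefore holds, and $(\mathrm S_j)$ is solvable. ∎

## 6 Examples

The first example shows that Theorem 4.1 applies where none of the theorems of [4] does, and that $L_3$ cannot be omitted.

**Example 6.1.** Consider

$$
\dot x_1=-x_1,\qquad 0=x_2+f_2(x_1,x_2,u),\qquad 0=x_3-f_1(x_1,x_2,u),\qquad y=x_3,
$$

where $f$ is globally defined, continuous and monotone in $(x_1,x_2)$. Take $\sigma=2(e_1\phi_1+e_2\phi_2)$. Then

$$
\mathcal V_0=\mathcal V^*=\{e_3=\phi_1=0,\ \phi_2=-e_2\},\qquad Q_I=-2e_1^2-2e_2^2\ \text{ on }\mathcal V_0 .
$$

So $(\mathrm S_0)$ holds. The space $\mathcal N_0$ is spanned by $(0,1,0;0,-1)$, and $(1,0,0;-1,0)$ spans a completion satisfying (8). Formula (12) gives

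$$
\begin{aligned}
\dot z_1&=-z_1+d, & 0&=z_2+f_2(z_1+d,z_2,u),\\
0&=z_3-f_1(z_1+d,z_2,u)-d,\qquad & 0&=z_3-y .
\end{aligned}
$$

For every such $f$, this is an asymptotic observer which is well-posed without derivatives.

Now let $f=(ux_2,-ux_1)$. We claim that no candidate with $L_3=0$, for any $k$, is both a state estimator and solvable for $u=0$, $y=1$.

By the last two equations of the candidate, solvability requires a vector $b\in\operatorname{im}\left[\begin{smallmatrix}L_1\\L_2\end{smallmatrix}\right]$ with $b_4-b_3=1$. Choose a smooth function $\kappa$ with

$$
b_2\kappa\ge0,\qquad \int_0^\infty\kappa^2\le1,\qquad |\kappa(i)|=\exp(i)\quad(i=1,2,\dots),
$$

and set $u=\kappa/(1+b_2\kappa)$. The plant has the solution $x=0$, $y=0$. With the innovation term $-uz_2b$, the candidate has the smooth solution

$$
\dot z_1=-(1+b_1u\kappa)z_1,\quad z_1(0)=1,\qquad z_2=\kappa z_1,\qquad z_3=b_4uz_2 .
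$$

Since $|u\kappa|\le\kappa^2$, we get $|z_2(i)|\ge\exp(-|b_1|)$ for all $i$. This proves the claim.

Theorems 4.3 and 5.1 of [4] would provide a state estimator with $L_3=0$ and a regular pencil, which would be solvable for $u=0$, $y=1$. So they do not apply. The definiteness condition of [4, Thm. 4.1] fails for all gains, because $\mathcal V^*$ contains a vector with $e\ne0$ and $Ee=0$.

The second example shows that the number of derivatives can jump with the Lipschitz constant.

**Example 6.2.** For $n\ge2$ and $F=\gamma I_n$, $\gamma\ge0$, consider the class $\Sigma$ of systems

$$
\dot x_i=x_{i+1}\ \ (i<n),\qquad 0=x_n-f(x,u,y),\qquad y=x_1 .
$$

Here $\mathcal V_j=\{\phi=e_n,\ e_1=\dots=e_{j+1}=0\}$ for $j\le n-1$. Thus $\mathcal V^*=\{0\}$, and $(\mathrm S_*)$ holds for all $\gamma$. For $j\le n-2$, the space $\mathcal N_j$ is spanned by $(0,\dots,0,1;1)$.

By Theorem 5.1, no derivative is needed if $\gamma<1$. If $\gamma\ge1$, then $n-1$ derivatives suffice, and some member of the class has no estimator with fewer. In particular, the general bound $\operatorname{rk}E$ is attained.

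## 7 Comparison with the literature

By Theorem 4.3, the hypotheses of each theorem of [4] imply $(\mathrm S_*)$. Their strongest conclusion already follows from (20), so conditions b)–e) of [4, Thm. 4.3] and the four additional conditions of [4, Thm. 5.1] are superfluous. This includes the coupling condition $\|Fx\|\le\alpha\|Jx\|$. Theorem 4.1 adds a construction of the gains, the estimate (9) and, for $\mathcal X=\mathbb R^n$, well-posedness.

The recent design of Sharma and Tomar [17] treats incremental quadratic constraints. For estimation of the full state without unknown inputs and disturbances, it assumes

$$
\operatorname{rk}\begin{bmatrix}E\\ \Gamma A\\ C\end{bmatrix}=n,\qquad\ker\Gamma=\operatorname{im}[E,B]. \tag{23}
$$

According to [17, Rem. 2], the rank conditions of several earlier works, including [10], are at least as strong. Condition (23) implies $\mathcal N_0\subseteq\Phi$, so it excludes state components that can only be recovered through a nonlinear algebraic equation. Both examples of Section 6 violate it. On the other hand, [17] addresses functional estimation and $H^\infty$ performance, which we do not consider.

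For linear systems, regular and freely initializable observers and ODE observers are studied in [5, 6]. Definition 3.1 is a nonlinear counterpart of these notions. LMIs restricted to the space in which solutions evolve appear in [3, 4, 16]. Theorem 5.1 splits $(\mathrm S_j)$ into a condition on the zero dynamics and a static subspace condition, which parallels singular $H^\infty$ theory [18]. To our knowledge, the completion of the algebraic loop together with the cancellation (11), and the exact derivative count for Lipschitz classes, are new.

## 8 Computational aspects

For the class of [4], the design consists of four steps.

1. Compute basis matrices $V_j$ of the spaces (7) for $j=0,\dots,\operatorname{rk}E$.
2. Find the least $j$ for which there are $X>0$ and $\delta,\tau\ge0$ with
$$
V_j^\top\Big([E,0]^\top X[A,B]+[A,B]^\top X[E,0]+M_{\delta,\tau}\Big)V_j<0,
$$
where $M_{\delta,\tau}$ is the matrix of (4).
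3. Compute $R$, $\mathcal D$ and $K$ from Lemmas 3.2 and 3.4 and from (10).
4. Read off the gains from (12).

Step 2 consists of at most $\operatorname{rk}E+1$ semidefinite feasibility problems, and the other steps are linear algebra. If all these problems are infeasible, then Theorem 4.3 shows that no gains satisfy the hypotheses of [4]. The inequalities $(\mathrm W_j)$ may then still be feasible.

Each evaluation of (6) requires the solution of $q$ nonlinear equations in $q$ unknowns. For $\mathcal X=\mathbb R^n$ this solution exists and is unique by Lemma 3.3. We do not analyse the cost of computing it.
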